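# Irregular Linear–Quadratic Control with a Bounded Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much performance is lost in linear–quadratic (LQ) control with a singular control weight when the feedback gain must stay bounded. The data are constant, the weights are positive semi-definite, and the controller is a linear time-varying state feedback of spectral norm at most $k$. The loss is the least achievable worst-case excess cost over unit initial states. On a finite horizon $T$, exactly four behaviours occur as $k\to\infty$. The loss is eventually zero in the regular case. It is $\exp(-2\gamma Tk+O(\ln k))$ in the irregular case when optimal controls exist for all initial states. Otherwise it has exact order $1/k$ or $(\ln k)/k$, and a rank test decides which. Here $\gamma$ is the mean of the $r$ largest singular values of the unpenalized input matrix, and $r$ is the rank of the terminal constraint $P_1(T)x(T)=0$ of Zhang and Xu. For stabilizable systems on the infinite horizon, the same classification holds with the exponential loss replaced by zero. In particular, a gain of order $\varepsilon^{-1}\ln(1/\varepsilon)$ always suffices for a loss of $\varepsilon$, whereas constant gains may need an arbitrarily high power of $1/\varepsilon$.

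## 1 Introduction

When the control weight of an LQ problem is positive definite, the optimal controller is a state feedback with a bounded gain. This can fail when the weight is singular, and three main approaches deal with the failure. The first admits impulsive controls and describes them geometrically [1, 2]; conditions under which no impulse is needed are collected in [3]. The second perturbs the weight. It leads to high-gain feedback [4], and to limiting strategies whose gains need not be square integrable [5]. The third is the two-layer optimization of Zhang and Xu [6, 7]. They found that an irregular controller must enforce a terminal constraint $P_1(T)x(T)=0$, and their closed-loop solution does so with a gain that has a pole at $T$.

A bounded gain has an invertible transition matrix, so it cannot enforce a nontrivial terminal constraint for every initial state. It is therefore natural to ask how close to optimal it can be, and how the answer depends on $P_1(T)$.

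Several related quantities have been studied. Guerra and Sarychev [8] measured the growth of nearly optimal open-loop controls. Quan and Wang [9] found the order of the least overshoot of constant feedback at a large decay rate. Closest to our question, Abdel Aal et al. [10] showed that a closed loop with $\|\dot x\|\le L(t)\|x\|$ cannot contract by a factor smaller than $\exp(-\int L)$. They left open what is attainable on a given plant, even for a chain of integrators.

In this paper, we answer the question for constant data, positive semi-definite weights and linear time-varying feedback with a large bound $k$. For solvable irregular problems, we find the loss up to a power of $k$. Its exponential rate depends only on the horizon, the rank of $P_1(T)$ and the singular values of the unpenalized input matrix. This also settles the integrator-chain question of [10] for linear feedback and a large constant $L$, up to a power of $L$. For problems whose infimum is not always attained, we find the loss up to a constant factor, and we do the same on the infinite horizon.

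The main tool is a quantitative steering lemma. Completing a program of Brockett [11], Abdelgalil and Georgiou [12] proved that, for a controllable pair, every matrix with positive determinant is a closed-loop transition matrix over any time $\tau>0$; see [13] for time-varying plants. We show that a gain of order $\tau^{-1}\ln(1/\tau)$ suffices, whatever the controllability indices. The use of Gramians and of a periodic reference motion in the proof comes from [11, 12]. The idea of sharing damping among directions by rotation comes from vibrational control [14, 15].

Section 2 states the two problems, and Sections 3 and 4 solve them. Section 5 concludes, and the proofs are in the Appendices.

We write $M'$ for the transpose and $\|\cdot\|$ for the Euclidean or spectral norm. The group of real $d\times d$ matrices with positive determinant is $GL^+(d)$. The letter $c$ denotes positive constants that may change from line to line. They depend on the problem data, but not on $k$, $\tau$ or the gain. We write $f\asymp g$ if $g/c\le f\le cg$ for all large $k$. Blocks of dimension zero are allowed.

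## 2 Problem Formulation

Consider the system and cost function

$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,$$

$$J_T(x_0;u)=\int_0^T(x'Qx+u'Ru)\,dt+x(T)'Hx(T),$$

where all matrices are constant and $Q,R,H\ge0$. Let $V_T(x_0)$ be the infimum of $J_T$ over $u\in L^2$. We call the LQ problem *solvable* if this infimum is attained for every $x_0$. Let $\mathcal K_k$ be the set of measurable gains with $\|K(t)\|\le k$ for all $t$.

**Problem 1.** Find the behaviour, as $k\to\infty$, of

$$\rho_T(k)=\inf_{K\in\mathcal K_k}\ \max_{\|x_0\|=1}\big[J_T(x_0;Kx)-V_T(x_0)\big].$$

**Remark 1.** Take a chain of $n\ge2$ integrators, $\dot x_j=x_{j+1}$ for $j<n$ and $\dot x_n=u$, with $Q=0$, $R=0$ and $H=I$. Then $V_T=0$. Under a constant gain in $\mathcal K_k$, the product of the closed-loop eigenvalues has modulus at most $k$. One of them has modulus at most $k^{1/n}$, so the loss is at least $\exp(-2Tk^{1/n})$. For general gains, Gronwall's inequality gives only the lower bound $\exp(-2T(k+1))$. Neither exponent is the right one for $\rho_T(k)$, which turns out to be $\exp(-2Tk/n+O(\ln k))$.

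On the infinite horizon, let $J(x_0;u)=\int_0^\infty(x'Qx+u'Ru)\,dt$. A control is admissible if $u\in L^2$ and $x(t)\to0$. Let $V(x_0)$ be the infimum of $J$ over admissible controls.

**Problem 2.** Find the behaviour, as $k\to\infty$, of

$$\rho_\infty(k)=\inf_K\ \max_{\|x_0\|=1}\big[J(x_0;Kx)-V(x_0)\big],$$

where $K$ ranges over the exponentially stabilizing gains in $\mathcal K_k$.

An orthogonal change of input coordinates preserves $\mathcal K_k$. We may therefore assume that

$$u=(v,w),\qquad R=\operatorname{diag}(R_1,0),\quad R_1>0,\qquad B=[\,B_1\ \ B_0\,].$$

Thus $w$ is the unpenalized input, which is the second-layer control of [6]. Define

$$\mathcal R=\sum_{j=0}^{n-1}\operatorname{Range}(A^jB_0),\qquad r=\dim(H\mathcal R),$$

$$p=\operatorname{rank}_{\mathbb R(\lambda)}Q(\lambda I-A)^{-1}B_0,\qquad p_1=\operatorname{rank}QB_0 .$$

Then $p_1\le p$, and $p=0$ if and only if $Q\mathcal R=0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B_0$, continued by zeros. For $r\ge1$, put

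$$\gamma=\frac{\sigma_1+\dots+\sigma_r}{r}>0. \tag{1}$$

## 3 Solution to Problem 1

First, we write the excess cost as a sum of squares. This reduction is classical in substance [2, 4].

**Lemma 1.** There is a linear change of state $x\leftrightarrow(\xi,z_c,z_d)$ and a linear feedback transformation $u\leftrightarrow(\tilde v,w_c,w_d)$, both invertible and smooth on $[0,T]$, such that

$$\begin{aligned}
\dot\xi&=\bar A(t)\xi+E_1\mu,\\
\dot z_c&=A_cz_c+E_c(t)\mu+B_cw_c,\\
\dot z_d&=Nz_d+E_d(t)\mu+B_dw_d,
\end{aligned}\qquad \mu=(C_dz_d,\tilde v). \tag{2}$$

The pair $(A_c,B_c)$ is controllable. The triple $(C_d,N,B_d)$ consists of $p$ chains of integrators, each with its first coordinate as output, and exactly $p_1$ of them have length one. Moreover, $J_T=\xi(0)'\Pi(0)\xi(0)+\Delta$, where

$$\Delta=\int_0^T\mu'W\mu\,dt+\left\|M\begin{bmatrix}z_c(T)\\ z_d(T)-\Gamma\xi(T)\end{bmatrix}\right\|^2 \tag{3}$$

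for fixed matrices $\Pi(0)\ge0$, $W>0$, $M$ and $\Gamma$.

*Proof.* See Appendix A.

The constructions below make $\Delta$ arbitrarily small for every $x_0$, without using the value of $V_T$. It follows that $V_T=\xi(0)'\Pi(0)\xi(0)$, so $\Delta$ is the excess cost.

This recovers the familiar solvability criterion (compare [1–3]). If $p=0$, controllability allows $\Delta=0$. If $p>0$, then $\Delta>0$ whenever $C_dz_d(0)\ne0$. Hence the LQ problem is solvable exactly when $p=0$.

Next, we state the steering lemma.

**Lemma 2.** Let $(A_c,B_c)$ be a controllable pair of state dimension $d\ge1$, and let $a>0$. There is a constant $c$ such that the following holds for all small $\tau>0$. Every $G\in GL^+(d)$ with $\|G\|,\|G^{-1}\|\le\tau^{-a}$ is the transition matrix on $[0,\tau]$ of $A_c+B_cK(t)$, for some gain with

$$\|K(t)\|\le c\,\frac{\ln(1/\tau)}{\tau}. \tag{4}$$

*Proof.* See Appendix B.

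**Remark 2.** The gain in Lemma 2 shrinks the actuated coordinate by a power of $\tau$, adds a moderate feedback term to it, and then expands it again. The added term is magnified by a power of $1/\tau$, while the gain pays only for the logarithm of that factor.

The logarithm cannot be removed if $\operatorname{rank}B_c<d$, even for $G=I/2$. Indeed, take a unit vector $x_0$ with $x_0'B_c=0$. A gain bounded by $k$ gives $|x_0'x(\tau)-1|\le c\tau e^{ck\tau}$, which forces $k\ge\ln(1/\tau)/(c\tau)$.

### 3.1 Solvable Case

**Theorem 1.** Suppose that $p=0$.

1. If $r=0$, then $\rho_T(k)=0$ for all large $k$.
2. If $r\ge1$, then, with $\gamma$ given by (1) and for all large $k$,

$$c^{-1}e^{-2\gamma Tk}\le\rho_T(k)\le k^{c}\,e^{-2\gamma Tk}. \tag{5}$$

*Proof.* See Appendix C.

**Remark 3.** As in [6], let $P$ solve

$$\dot P+A'P+PA+Q-PB_1R_1^{-1}B_1'P=0,\qquad P(T)=H.$$

In the coordinates of Appendix C, define $P_1$ by $x'(P+P_1)x=\xi'\Pi\xi$. Then $P+P_1$ solves the same differential equation and $B_0'(P+P_1)=0$. Thus $P_1$ is the second-layer matrix of [6]. By (C1), $-P_1(T)$ is positive semi-definite of rank $r$. So the terminal constraint enters the exponent only through its rank.

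For example, take $A=Q=R=0$, $B=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, and $H=\operatorname{diag}(0,1)$. Only the weakly actuated state is penalized, and yet $\gamma=1$. With $H=I$, one has $\gamma=(1+\epsilon)/2$.

**Corollary 1.** Let $(A,B)$ be controllable, let $X_K$ be the transition matrix of $A+BK(t)$, and let $\|B\|_*$ be the sum of the singular values of $B$. Then

$$\ln\inf_{K\in\mathcal K_k}\|X_K(T)\|=-\frac{\|B\|_*}{n}\,Tk+O(\ln k).$$

*Proof.* Apply Theorem 1 with $Q=0$, $R=0$ and $H=I$. Then $B_0=B$, $r=n$ and $V_T=0$. ∎

For a chain of $n$ integrators, $\|A+BK\|$ and $\|K\|$ differ by at most one. The best contraction by linear feedback with $\|A+BK(t)\|\le L$ is therefore $\exp(-LT/n+O(\ln L))$, compared with the bound $e^{-LT}$ of [10]. The question in [10] also allows nonlinear feedback, which we do not treat.

### 3.2 Unsolvable Case

**Theorem 2.** Suppose that $p>0$.

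1. If $p=p_1$, then $\rho_T(k)\asymp 1/k$.
2. If $p>p_1$, then $\rho_T(k)\asymp(\ln k)/k$.

*Proof.* See Appendix D.

Following [6], call the LQ problem *regular* if $B_0'P(t)=0$ on $[0,T]$.

**Corollary 2.** The LQ problem is regular if and only if $p=r=0$. It is solvable if and only if $k\rho_T(k)\to0$.

*Proof.* If $p=r=0$, then $P_1(T)=0$ in Remark 3. Uniqueness for the Riccati equation gives $P_1\equiv0$, so $B_0'P\equiv0$. Conversely, if $B_0'P\equiv0$, completing the square gives a bounded optimal gain, and Theorems 1 and 2 force $p=r=0$. The second statement follows from the same theorems, since solvability means $p=0$. ∎

## 4 Solution to Problem 2

Without a terminal cost, the exponential case disappears and the other three remain.

**Theorem 3.** Suppose that $(A,B)$ is stabilizable.

1. If $p=0$, then $\rho_\infty(k)=0$ for all large $k$.
2. If $p=p_1>0$, then $\rho_\infty(k)\asymp1/k$.
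3. If $p>p_1$, then $\rho_\infty(k)\asymp(\ln k)/k$.

The same statements hold if only periodic gains are allowed.

*Proof.* See Appendix E.

No detectability is assumed, so the infimum in the first case need not be attained.

**Remark 4.** Time variation is essential in the third case. Consider $y^{(q)}=u$ with $q\ge2$ and $J=\int_0^\infty y^2dt$, for which $V=0$. A stabilizing constant gain in $\mathcal K_k$ gives a characteristic polynomial $\chi(\lambda)=\lambda^q+\dots+a_0$ with positive coefficients and $a_0\le k$. From $x_0=(1,0,\dots,0)'$, the Laplace transform of $y$ is

$$\hat y(\lambda)=\frac1\lambda\Big(1-\frac{a_0}{\chi(\lambda)}\Big).$$

At $\lambda=k^{1/q}$ we have $\chi(\lambda)\ge2a_0$. The Cauchy–Schwarz inequality then gives $J\ge2\lambda\hat y(\lambda)^2\ge\frac12k^{-1/q}$. A loss of $\varepsilon$ therefore needs a constant gain of norm at least $(2\varepsilon)^{-q}$. By Theorem 3, a periodic gain of order $\varepsilon^{-1}\ln(1/\varepsilon)$ suffices for each fixed $q$.

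## 5 Conclusions

For time-invariant LQ problems with positive semi-definite weights, we have classified the loss caused by a large bound $k$ on a linear time-varying gain. The last column below assumes stabilizability.

| Condition | Finite-horizon problem | $\rho_T(k)$ | $\rho_\infty(k)$ |
|---|---|---|---|
| $p=0,\ r=0$ | regular | $0$ | $0$ |
| $p=0,\ r\ge1$ | irregular, solvable | $e^{-2\gamma Tk+O(\ln k)}$ | $0$ |
| $p=p_1>0$ | unsolvable | $\asymp1/k$ | $\asymp1/k$ |
| $p>p_1$ | unsolvable | $\asymp(\ln k)/k$ | $\asymp(\ln k)/k$ |

The results bound the gain only. The controllers use an exact model, and their states and inputs may have large transients. We have not determined the power of $k$ in (5) or the leading constants in Theorems 2 and 3.

## Appendix A. Proof of Lemma 1

Write $Q=C'C$ with $C$ of full row rank. We apply Morse's canonical form [16] to $(C,A,B_0)$. It provides matrices $K_M,L_M$ and bases of the state, input and output spaces in which

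$$A+B_0K_M+L_MC=\operatorname{diag}(A_\xi,A_c,N),\quad
B_0=\begin{bmatrix}0&0\\B_c&0\\0&B_d\end{bmatrix},\quad
C=\begin{bmatrix}C_\xi&0&0\\0&0&C_d\end{bmatrix}.$$

Here $(A_c,B_c)$ is controllable and $(C_d,N,B_d)$ is a direct sum of integrator chains. We have merged the two Morse blocks that receive no input, and $B_c$ may have zero columns. These transformations preserve the rank of the transfer matrix and the rank of $CB_0$. Hence there are $p$ chains, of which $p_1$ have length one.

In these bases write $x=(\xi,x_c,x_d)$ and $w-K_Mx=(w_c,\bar w_d)$, and put $\nu=(C_dx_d,v)$. Since $Cx$ is a linear function of $(\xi,\nu)$, there are constant matrices $A_i,E_i$ such that

$$\begin{aligned}
\dot\xi&=A_1\xi+E_1\nu,\\
\dot x_c&=A_cx_c+A_2\xi+E_2\nu+B_cw_c,\\
\dot x_d&=Nx_d+A_3\xi+E_3\nu+B_d\bar w_d.
\end{aligned} \tag{A1}$$

The running cost is a nonnegative quadratic form in $(\xi,\nu)$ whose $\nu$-block $W$ is positive definite. Taking a generalized Schur complement of $H\ge0$ gives

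$$x'Hx=\xi'\hat H\xi+\left\|M\begin{bmatrix}x_c-\Gamma_c\xi\\x_d-\Gamma_d\xi\end{bmatrix}\right\|^2, \tag{A2}$$

where $\hat H\ge0$, $M$ has full row rank, and $M'M$ is the restriction of the form $H$ to $\{\xi=0\}$.

The LQ problem with state $\xi$, control $\nu$ and terminal weight $\hat H$ is a standard one. Let $\Pi(t)$ be its Riccati solution and $F(t)$ its optimal gain; both are smooth on $[0,T]$. Put $\mu=\nu-F\xi$ and $\bar A=A_1+E_1F$. Completing the square along any trajectory of (A1) shows that $J_T$ is the sum of $\xi(0)'\Pi(0)\xi(0)$, the integral of $\mu'W\mu$, and the last term of (A2) at time $T$.

It remains to remove $\xi$ from the last two equations of (A1). Let $Z_c$ solve

$$\dot Z_c+Z_c\bar A=A_cZ_c+A_2+E_2F,\qquad Z_c(T)=\Gamma_c.$$

Define $Z_d$ and $K_d$ by requiring that $C_dZ_d$ equal the first $p$ rows of $F$ and that

$$\dot Z_d+Z_d\bar A=NZ_d+A_3+E_3F+B_dK_d. \tag{A3}$$

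This is a recursion along each chain. The first row of $Z_d$ is prescribed, each row of (A3) except the last defines the next row of $Z_d$, and the last defines a row of $K_d$.

Now set

$$z_c=x_c-Z_c\xi,\quad z_d=x_d-Z_d\xi,\quad w_d=\bar w_d-K_d\xi,\quad \Gamma=\Gamma_d-Z_d(T),$$

and let $\tilde v$ be the second block of $\mu$. Substitution gives (2) and (3), with $E_c=E_2-Z_cE_1$ and $E_d=E_3-Z_dE_1$. ∎

## Appendix B. Proof of Lemma 2

The first three steps concern a single chain, $\dot z_j=z_{j+1}$ for $j<q$ and $\dot z_q=w$. They are used again in Appendices D and E.

*Step 1: a weighted scaling.* Fix a Lipschitz function $\psi:[0,1]\to[0,1]$ with $\psi(0)=\psi(1)=0$ and the following properties. It equals one on a union $\Omega$ of $q$ disjoint closed intervals of positive length. In each of the $q-1$ gaps between them, it vanishes on an interval of positive length. Extend $\psi$ and $\Omega$ with period one.

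For $0<\tau<1$ and a starting time $t_1$, put $s=(t-t_1)/\tau$ and $\phi(s)=\tau^{(q-1)\psi(s)}$. Define

$$\hat z_j=\tau^{j-1}z_j\ \ (j<q),\qquad \hat z_q=\frac{\tau^{q-1}}{\phi}z_q,\qquad
w=\frac1\tau\Big(\frac{d\ln\phi}{ds}\,z_q+\omega\Big), \tag{B1}$$

where the new input $\omega$ is required to vanish outside $\Omega$. Since $\phi=\tau^{q-1}$ on $\Omega$, differentiation gives

$$\frac{d\hat z}{ds}=N_\tau(s)\hat z+b\,\omega,\qquad b=(0,\dots,0,1)'. \tag{B2}$$

The only nonzero entries of $N_\tau$ are the superdiagonal ones, $1,\dots,1,\phi(s)$. For $q=1$, we have $\phi=1$ and $N_\tau=0$.

Because $\tau^{q-1}\le\phi\le1$,

$$\hat z_1=z_1,\qquad\|\hat z\|\le\|z\|\le\tau^{1-q}\|\hat z\|,\qquad
|w|\le\frac{c(q-1)\ln(1/\tau)\|z\|+|\omega|}{\tau}. \tag{B3}$$

At integer values of $s$ we have $\hat z=D_\tau z$, where $D_\tau=\operatorname{diag}(1,\tau,\dots,\tau^{q-1})$.

*Step 2: uniform controllability.* Let $\Psi_\tau(s)$ be the transition matrix of $N_\tau$ from $0$ to $s$, and let

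$$\mathcal G_\tau(s)=\int_{[0,s]\cap\Omega}\Psi_\tau^{-1}bb'(\Psi_\tau^{-1})'.$$

We claim that $\mathcal G_\tau(1)$ tends to a positive definite matrix as $\tau\to0$. This is clear for $q=1$.

For $q\ge2$, $\phi$ converges pointwise and boundedly to the indicator function $\phi_0$ of $\{\psi=0\}$. Hence $\Psi_\tau$ and $\mathcal G_\tau$ converge uniformly on $[0,1]$ to the matrices $\Psi_0$ and $\mathcal G_0$ defined by $\phi_0$. Suppose that $\lambda_0'\mathcal G_0(1)\lambda_0=0$. Then $\lambda(s)=(\Psi_0(s)^{-1})'\lambda_0$ satisfies $\lambda_q=0$ on $\Omega\cap[0,1]$, and

$$\frac{d\lambda_1}{ds}=0,\qquad\frac{d\lambda_j}{ds}=-\lambda_{j-1}\ \ (1<j<q),\qquad\frac{d\lambda_q}{ds}=-\phi_0\lambda_{q-1}.$$

The integral of $\phi_0\lambda_{q-1}$ over each gap is therefore zero, so $\lambda_{q-1}$ has a zero in each of the $q-1$ gaps. It is a polynomial of degree at most $q-2$, and hence vanishes identically. The equations then give $\lambda\equiv0$, which proves the claim.

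*Step 3: compact sets of targets.* We show that for every compact $\mathcal C\subset GL^+(q)$ there is an integer $\ell$ with the following property. For all small $\tau$, each $G\in\mathcal C$ is the transition matrix of (B2) on $[0,\ell]$ under a feedback $\omega=f(s)'\hat z$. Here $f$ vanishes outside $\Omega$ and is bounded uniformly in $\tau$ and $G$.

For a matrix $E$, put

$$X(s)=\Psi_\tau(s)\big[I+\mathcal G_\tau(s)\mathcal G_\tau(1)^{-1}E\big],\qquad
Y(s)=\mathbf 1_\Omega(s)\,b'(\Psi_\tau(s)^{-1})'\mathcal G_\tau(1)^{-1}E.$$

Then $dX/ds=N_\tau X+bY$, $X(0)=I$ and $X(1)=\Psi_\tau(1)(I+E)$. By Step 2, if $\|E\|$ is below a fixed small number, $X^{-1}$ exists and $f'=YX^{-1}$ is uniformly bounded. Thus there is a fixed open neighbourhood $\mathcal O\subset GL^+(q)$ of $\Psi_0(1)$ whose elements are all realized on $[0,1]$ for all small $\tau$.

The matrix $\Psi_0(1)$ is upper triangular, with unit diagonal and nonzero superdiagonal entries. It is therefore similar to the companion matrix of $(\lambda-1)^q$. Move the roots to $\exp(i\pi(2j-q-1)/h)$, $j=1,\dots,q$, where $h$ is a large integer. These are distinct $2h$-th roots of unity, close to one and closed under conjugation. We obtain a real matrix $G_0\in\mathcal O$ with $G_0^{2h}=I$.

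The set $\mathcal O^{2h}$ of products of $2h$ elements of $\mathcal O$ is thus an open neighbourhood of $I$. Its powers form an increasing open cover of the connected group $GL^+(q)$, so one of them contains $\mathcal C$. Concatenating the corresponding feedbacks proves the assertion.

*Step 4: the general case.* By Heymann's lemma [17], a constant feedback makes $(A_c,B_c)$ controllable through a single input direction. A further constant feedback and a fixed change of coordinates turn it into one chain of length $q=d$. These operations affect only the constants.

The scaled target $\hat G=D_\tau GD_\tau^{-1}$ satisfies $\|\hat G^{\pm1}\|\le\tau^{-c}$. Its singular value decomposition expresses it as a product of a fixed number of rotations and of matrices

$$\Lambda(\alpha)=\operatorname{diag}(1,\dots,1,e^\alpha),\qquad|\alpha|\le c\ln(1/\tau).$$

We may assume $|\alpha|\ge1$ in each factor, by writing $\Lambda(\alpha)=\Lambda(\alpha+\beta)\Lambda(-\beta)$ with $\beta=|\alpha|+1$.

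Apply the constant feedback $w=\alpha z_q/\tau$ for time $\tau$. In the coordinates $D_\tau z$, its transition matrix is

$$\exp\begin{bmatrix}N_1&b_1\\0&\alpha\end{bmatrix}
=S\begin{bmatrix}e^{N_1}&0\\0&1\end{bmatrix}\Lambda(\alpha)S^{-1},\qquad
S=\begin{bmatrix}I&(\alpha I-N_1)^{-1}b_1\\0&1\end{bmatrix},$$

where $(N_1,b_1)$ is the chain of length $q-1$. For $|\alpha|\ge1$, the matrix $S$ stays in a compact subset of $GL^+(q)$.

Hence $\hat G$ is a product of a fixed number of these transition matrices and of elements of a fixed compact set. Step 3 realizes the latter. The total time is $\ell_1\tau$ for a fixed integer $\ell_1$, and (B3) gives the bound (4). Carrying out the construction with $\tau/\ell_1$ in place of $\tau$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

The exact exponent requires orthonormal coordinates. Write $x=(x_c,\xi)$ according to $\mathbb R^n=\mathcal R\oplus\mathcal R^\perp$, and let $d=\dim\mathcal R$. The subspace $\mathcal R$ is $A$-invariant, contains $\operatorname{Range}B_0$ and lies in $\ker Q$. The system thus has the form (A1) with $x_d$ absent, $\nu=v$, $w_c=w$ and $(A_c,B_c)$ controllable. Completing the square as in Appendix A gives $J_T=\xi(0)'\Pi(0)\xi(0)+\Delta$, where

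$$\Delta=\int_0^T\tilde v'R_1\tilde v\,dt+\|M(x_c(T)-\Gamma_c\xi(T))\|^2,\qquad\tilde v=v-F(t)\xi, \tag{C1}$$

and $M$ is an $r\times d$ matrix of rank $r$. Controllability allows $\Delta=0$, so $\Delta$ is the excess cost. If $r=0$, the bounded feedback $v=F\xi$, $w=0$ is optimal. We now assume $r\ge1$.

*Proof of the lower bound.* Let $K\in\mathcal K_k$, let $K_w$ be its $w$-block, and let $X(t)$ be the closed-loop transition matrix. Put $\delta^2=\max_{\|x_0\|=1}\Delta$ and $\bar M=M[\,I\ \ {-\Gamma_c}\,]$. Since $X(T)$ is invertible, $\delta>0$. Define $Y(t)$ by $\tilde v(t)=Y(t)x_0$. Then

$$\dot X=(\tilde A(t)+B_0K_w)X+B_1Y,\qquad\int_0^T\|Y\|\,dt\le c\delta,\qquad\|\bar MX(T)\|\le\delta, \tag{C2}$$

where $\tilde A=A+B_1[\,0\ \ F\,]$ does not depend on $K$. The integral bound follows by summing (C1) over an orthonormal basis of initial states and applying the Cauchy–Schwarz inequality.

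Let $0<s_1\le\dots\le s_n$ be the singular values of $X(t)$. They are Lipschitz in $t$. For almost every $t$ there are orthonormal bases $(a_i)$ and $(b_i)$ such that

$$Xb_i=s_ia_i,\qquad\dot s_i=a_i'\dot Xb_i .$$

This is the first-order perturbation formula for the symmetric matrix $XX'$ [18, Chapter II]. Within a multiple eigenspace, one chooses the $a_i$ to diagonalize the compression of $d(XX')/dt$.

Consider the $r$ smallest singular values, truncated at the level $\delta$:

$$g(t)=\sum_{i=1}^r\ln(s_i(t)+\delta).$$

By (C2),

$$\dot g\ge-c-\sum_{i=1}^r|a_i'B_0K_wa_i|-\frac{c\|Y\|}{\delta}.$$

By Ky Fan's inequality [19], the middle sum is at most the sum of the $r$ largest singular values of $B_0K_w$. This is at most $k(\sigma_1+\dots+\sigma_r)=kr\gamma$. Since $g(0)\ge0$, integration gives

$$g(T)\ge-c-r\gamma Tk.$$

On the other hand, (C2) shows that $\|X(T)'a\|\le c\delta\|a\|$ on the $r$-dimensional space $\operatorname{Range}\bar M'$. The min–max principle gives $s_r(T)\le c\delta$, so $g(T)\le r\ln(c\delta)$. Therefore $\delta\ge c^{-1}e^{-\gamma Tk}$, as required.

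*Proof of the upper bound.* Write $x_c=(\eta,\zeta)$, where $\eta$ consists of the coordinates along the left singular vectors that span $\operatorname{Range}B_0$. Change the coordinates of $w$ orthogonally, and set its component in $\ker B_0$ to zero. Then

$$A_c=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B_c=\begin{bmatrix}\Sigma\\0\end{bmatrix},$$

where $\Sigma$ is the diagonal matrix of the nonzero $\sigma_i$, in decreasing order. Take $v=F\xi$, so that $\dot\xi=\bar A\xi$. Let $\tau=L(\ln k)/k$, with $L\ge1$ to be fixed below.

First, we remove $\xi$. Choose $Z(t)$ and $K_\xi(t)$ such that

$$\dot Z+Z\bar A=A_cZ+A_2+E_2F+B_cK_\xi,\qquad Z(T)=\Gamma_c.$$

To do so, let the $\eta$-rows of $Z$ be continuous, zero on $[0,T-\tau]$ and affine on $[T-\tau,T]$. Solve the $\zeta$-rows of the equation backward from $T$, and let its $\eta$-rows define $K_\xi$. Then $\|Z\|\le c$. Also, $\|K_\xi\|\le c$ before $T-\tau$ and $\|K_\xi\|\le c/\tau$ afterwards. With $z=x_c-Z\xi$ and $w=K_\xi\xi+\tilde w$, we have

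$$\dot z=A_cz+B_c\tilde w,\qquad\Delta=\|Mz(T)\|^2.$$

Second, we define a damping feedback, to be used only before $T-\tau$. There the first block of $z$ equals $\eta$. Set

$$\tilde w=-\kappa\eta-\Sigma^{-1}[\,A_{11}\ \ A_{12}\,]z.$$

The full control then satisfies $\|u\|\le(\kappa+c_0)\|x\|$ for a fixed $c_0$, and we take $\kappa=k-c_0$. The closed-loop matrix for $z$ is

$$\begin{bmatrix}-\kappa\Sigma&0\\A_{21}&A_{22}\end{bmatrix}
=S\begin{bmatrix}-\kappa\Sigma&0\\0&A_{22}\end{bmatrix}S^{-1},\qquad S=\begin{bmatrix}I&0\\S_1&I\end{bmatrix}.$$

The $i$-th column of $S_1$ is $-(A_{22}+\kappa\sigma_iI)^{-1}$ times the $i$-th column of $A_{21}$, so $S_1=O(1/k)$. Over a time $\theta=T/r-\tau$, the transition matrix is therefore $G_1DG_2$, where

$$D=\operatorname{diag}(e^{-\kappa\theta\sigma_1},\dots,e^{-\kappa\theta\sigma_d}),\qquad
G_1=S\operatorname{diag}(I,e^{A_{22}\theta}),\qquad G_2=S^{-1}.$$

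Both $G_1$ and $G_2$ lie in a fixed compact subset of $GL^+(d)$.

Third, we share the damping equally among $r$ directions. Let $\Theta\in SO(d)$ be a signed permutation that cycles the first $r$ coordinate axes and fixes the others. Let $U\in SO(d)$ have its last $d-r$ columns in $\ker M$.

Divide $[0,T]$ into $r$ equal blocks. In each block, apply the damping feedback for time $\theta$, and then a feedback from Lemma 2 for time $\tau$. The target in Lemma 2 is $G_2^{-1}\Theta G_1^{-1}$ in the first $r-1$ blocks and $U\Theta G_1^{-1}$ in the last. On these short intervals, the full gain is at most $c\ln(1/\tau)/\tau\le ck/L$, with $c$ independent of $L$. Fixing $L$ large puts the gain in $\mathcal K_k$.

We obtain

$$z(T)=U(\Theta D)^rG_2\,z(0).$$

The matrix $(\Theta D)^r$ is diagonal, and each of its first $r$ diagonal entries has modulus $e^{-\kappa\theta r\gamma}$. The last $d-r$ columns of $MU$ vanish. For $\|x_0\|=1$, it follows that

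$$\|Mz(T)\|\le c\,e^{-\gamma(k-c_0)(T-r\tau)}\le c\,k^{\gamma rL}e^{-\gamma Tk}.$$

This proves (5). ∎

## Appendix D. Proof of Theorem 2

We use the coordinates of Lemma 1. A gain of norm $\kappa$ in these coordinates gives a gain of norm at most $c(1+\kappa)$ in the original ones. Let $\bar q$ be the greatest chain length. Then $\bar q=1$ exactly when $p=p_1$.

*Proof of the upper bounds.* For small $\tau$, we construct a gain such that

$$\|K(t)\|\le c\,\frac{1+(\bar q-1)\ln(1/\tau)}{\tau},\qquad\max_{\|x_0\|=1}\Delta\le c\tau. \tag{D1}$$

The upper bounds follow by taking $\tau=L/k$ if $\bar q=1$ and $\tau=L(\ln k)/k$ otherwise, with $L$ large.

Let $\|x_0\|=1$ and set $\tilde v=0$, so that $\mu=(C_dz_d,0)$. Apply (B1) to each chain, with a common $\tau$. By (B3), $C_dz_d=C_d\hat z_d$ and the scaling has norm at most one. The third equation of (2) therefore becomes

$$\frac{d\hat z_d}{ds}=\big(N_\tau(s)+O(\tau)\big)\hat z_d+B_d\omega. \tag{D2}$$

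Here $N_\tau$ is block diagonal, and each component of $\omega$ must vanish outside the set $\Omega$ of its chain.

First, consider $[0,T-\tau]$, with $t_1=0$. For each chain, repeat periodically the feedback of Appendix B, Step 3, with target $I/4$. Over a common period, the transition matrix of (D2) without its $O(\tau)$ term has norm at most $1/4$. The coefficients are uniformly bounded. By Gronwall's inequality, the norm is at most $1/2$ when that term is included and $\tau$ is small. Consequently,

$$\|\hat z_d(t)\|\le ce^{-t/(c\tau)},\qquad\int_0^{T-\tau}\big(\|\mu\|+\|\mu\|^2\big)dt\le c\tau. \tag{D3}$$

In particular, $\xi$ is bounded. By (B3), $\|z_d\|\le e^{-1/(c\tau)}$ on $[T/2,T-\tau]$.

Second, take $w_c=0$ except on $[T/2,T/2+\sqrt\tau\,]$. On that interval, apply Lemma 2 to $z_c$, with duration $\sqrt\tau$ and target $\tau I$. Its gain is at most $c\ln(1/\tau)/\sqrt\tau\le1/\tau$. Its transition matrices on subintervals are at most $\tau^{-c}$ in norm, while the forcing $\mu$ is exponentially small. Since $z_c(T/2)$ is bounded, we obtain $\|z_c(T-\tau)\|\le c\tau$.

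Finally, on $[T-\tau,T]$, restart the scaling with $t_1=T-\tau$. By Appendix B, Step 2, the Gramian of (D2) on $[0,1]$, for inputs with the required supports, tends to a positive definite block-diagonal matrix. Hence there is a uniformly bounded matrix function $Y(s)$, with these supports, having the following property. For every vector $\xi_*$, the input $\omega=Y(s)\xi_*$ steers $z_d$ from $0$ to $\Gamma\xi_*$. Here we have used that the scaled target has norm at most $\|\Gamma\xi_*\|$.

Along the resulting trajectory from $(\xi,z_d)=(\xi_*,0)$, we have $\|\mu\|\le c\|\xi_*\|$. Thus $\xi=\Xi(s)\xi_*$ with $\Xi(s)=I+O(\tau)$. The feedback

$$\omega=Y(s)\Xi(s)^{-1}\xi$$

reproduces all these trajectories, and we apply it.

The closed-loop equations for $(\xi,\hat z_d)$ have bounded coefficients in the time $s$. By linearity, the actual trajectory differs from the one with $\xi_*=\xi(T-\tau)$ by $O(e^{-1/(c\tau)})$. Hence $\mu$ is bounded on $[T-\tau,T]$, and

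$$z_d(T)-\Gamma\xi(T)=O(\tau),\qquad z_c(T)=O(\tau).$$

Together with (3) and (D3), this gives $\Delta\le c\tau$. Throughout $[0,T]$ we have $\|\omega\|\le c\|x\|$, so (B3) gives the gain bound in (D1).

*Proof of the lower bounds.* Let $y$ be the first coordinate of a longest chain in $z_d$. Fix a unit vector $x_0$ for which $y(0)=y_0\ne0$. For $k\ge1$ and $K\in\mathcal K_k$,

$$\|x(t)\|\le e^{\beta kt},\qquad\Delta\ge c^{-1}\int_0^Ty^2dt,$$

where $\beta=\|A\|+\|B\|$. Since $|\dot y|\le ck\|x\|$, we have $|y|\ge|y_0|/2$ on an interval $[0,1/(ck)]$. Thus $\Delta\ge1/(ck)$.

If $\bar q\ge2$, the equation for $y$ in (2) does not contain $w_d$. Hence $|\dot y|\le c\|x\|+c\|\mu\|$. Put $t_*=(\ln k)/(2\beta k)$. For $t\le t_*$, the Cauchy–Schwarz inequality gives

$$|y(t)-y_0|\le\frac{c}{\sqrt k}+c\sqrt{t_*\Delta}.$$

For large $k$, either $\Delta\ge1$ or $|y|\ge|y_0|/2$ on $[0,t_*]$. In both cases, $\Delta\ge(\ln k)/(ck)$. ∎

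## Appendix E. Proof of Theorem 3

We start from (A1). A stabilizing feedback for $(A,B)$ drives every $\xi(0)$ to zero, so $(A_1,E_1)$ is stabilizable.

For $0<\epsilon\le1$, add $\epsilon\|\xi\|^2$ to the running cost. The resulting form is positive definite in $(\xi,\nu)$. Its algebraic Riccati equation has a stabilizing solution $\Pi_\epsilon\ge0$, with optimal gain $F_\epsilon$. As $\epsilon\downarrow0$, $\Pi_\epsilon$ decreases to a solution $\Pi_0$ of the equation with $\epsilon=0$. The gains $F_\epsilon$ are bounded and tend to the associated gain $F_0$.

Put $\mu_\epsilon=\nu-F_\epsilon\xi$. For every admissible control, completing the square gives

$$J=\xi(0)'\Pi_0\xi(0)+\int_0^\infty\mu_0'W\mu_0\,dt, \tag{E1}$$

$$J\le\xi(0)'\Pi_\epsilon\xi(0)+\int_0^\infty\mu_\epsilon'W\mu_\epsilon\,dt. \tag{E2}$$

*Proof of the upper bounds.* Apply the recursion (A3) with $F=F_\epsilon$. It gives constant matrices $Z_d$ and $K_d$, bounded uniformly in $\epsilon$. The first and third equations of (2) then hold with $\mu=\mu_\epsilon$ and with constant coefficients that are bounded uniformly in $\epsilon$.

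Set $\tilde v=0$, and apply for all $t\ge0$ the periodic feedback that gave (D3). Take $w_c=K_cx_c$, where $K_c$ is fixed and $A_c+B_cK_c$ is Hurwitz. The closed loop is a cascade of exponentially stable systems, in the order $z_d,\xi,x_c$. It is therefore exponentially stable.

The gain is periodic and satisfies the bound in (D1). Moreover, $\int_0^\infty\|\mu_\epsilon\|^2dt\le c\tau\|x_0\|^2$. The constants, and the range of small $\tau$ allowed, are independent of $\epsilon$. By (E2), for $\|x_0\|=1$,

$$J-\xi(0)'\Pi_0\xi(0)\le c\|\Pi_\epsilon-\Pi_0\|+c\tau. \tag{E3}$$

Together with (E1), this shows that $V(x_0)=\xi(0)'\Pi_0\xi(0)$. Choosing $\tau$ as in Appendix D and letting $\epsilon\to0$ proves the upper bounds for $p>0$.

If $p=0$, there is no $z_d$. The gain is then constant and bounded uniformly in $\epsilon$, and the term $c\tau$ in (E3) is absent. Hence $\rho_\infty(k)=0$ for all large $k$.

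*Proof of the lower bounds.* By (E1), the excess cost is $\int_0^\infty\mu_0'W\mu_0\,dt$. Apply (A3) with $F=F_0$, so that the third equation of (2) holds with $\mu=\mu_0$. The lower-bound argument of Appendix D uses only that equation and this integral near $t=0$. It applies without change, which completes the proof. ∎
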